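\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\prob}{\mathscr P}
\newcommand{\eeta}{\boldsymbol\eta}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}

\title[Clusters in optimal simultaneous aggregation]{Lower bounds for the number of clusters in optimal simultaneous aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the model case of the control problem with simultaneous aggregation of Bonafini, Cavagnari and Marigonda. Agents with speed at most one travel to a common target with time to spare, starting from a bounded, compactly supported density in $\R^d$, $d\ge2$. They could form $O(t^{-d})$ clusters by time $t$. We prove that, for the logarithmic weight, every minimizer has at least $c\,t^{-d}|\log t|^{(d+1)/2}$ clusters along a sequence $t\to0$. For the weights $(1-m^p)/p$ with $0<p<2/(d+1)$ the bound becomes $c\,t^{-2d/(2-(d+1)p)}$. In both cases the exponential of the entropy satisfies an upper bound of the same order. For $p\ge2/(d+1)$, every minimizer leaves a positive fraction of the agents alone for a positive time.
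\end{abstract}

\maketitle

\section{Introduction}
Bonafini, Cavagnari and Marigonda \cite{BCM} proposed a control problem in which the running cost of an agent is weighted by a non-increasing function $\psi$ of the mass located at the same point at the same time (for related costs in branched transport, cf.\ \cite{BF,BBS}). They proved that minimizers exist, and they exhibited the aggregation effect in \cite[Example 2.4]{BCM}. There $\psi(m)=|\log m|$, the speed is at most one, and two groups heading to a common target merge as early as the deadline permits. Here we ask how far this behavior extends when the two groups are replaced by a bounded, compactly supported density in $\R^d$, $d\ge2$. Even with time to spare, the optimal crowd turns out to aggregate more slowly than it could.

We use the weights $\psi_p(m)=(1-m^p)/p$, $p>0$, together with their limit $\psi_0(m)=|\log m|$. The speed limit allows the crowd to form $O(t^{-d})$ clusters by time $t$. Set $p_*:=2/(d+1)$ and
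\begin{equation}\label{eq:scale}
n_0(t):=t^{-d}|\log t|^{\frac{d+1}2},\qquad n_p(t):=t^{-\frac{d}{1-p/p_*}}\quad(0<p<p_*).
\end{equation}
For $0\le p<p_*$, we prove that every minimizer has at least $c\,n_p(t)$ clusters along a sequence $t\to0$. For $p\ge p_*$, every minimizer leaves a positive fraction of the agents alone for a positive time.

Conversely, for $p<p_*$ the distribution of the agents is purely atomic at all positive times, and the exponential of its entropy is at most $C\,n_p(t)$ for small $t$. Thus $p_*$ is the exact threshold for instantaneous aggregation, for each of our initial densities. The two bounds at scale $n_p$ concern R\'enyi entropies of different orders, namely $1+p-p_*$ and $1$. We do not obtain matching bounds for a single order, and our lower bound holds on average over time scales rather than at every time.

The closest results we know concern branched transport without a speed limit. In a model for superconductors, the energy near a uniform boundary measure scales as dimensional analysis predicts \cite{DGR}, and a planar version has self-similar minimizers \cite{G}. Here the self-similar rate $t^{-d}$ is never optimal. For costs with finite slope at zero, fluxes may have a diffuse part \cite[Proposition 2.32]{BW}, and \cite[Example 3]{DW} gives particular data with a diffuse minimizer. Our lower bounds hold for every bounded density and every minimizer.

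The proofs compare a minimizer with a copy of itself running ahead of schedule, which the agents catch by cutting corners. Optimality then forces many paths to be almost straight, while one cluster can collect only a few almost straight paths. Sections \ref{sec:alone} and \ref{sec:lower} contain the lower bounds, and Section \ref{sec:upper} the upper bound.

\section{Preliminaries and setting}
Let $d\ge2$, and let $\mu\in\prob(\R^d)$ be supported in $\overline{B(0,R)}$, with density at most $\Lambda$. We fix a horizon $T>R$. In Lemma \ref{lem:sticky} and Section \ref{sec:alone} we also allow $T=R$ when $p>0$. The letters $c,C$ denote positive constants depending only on $d,p,\Lambda,R,T$, while $C_d$ depends only on $d$.

\begin{definition}[Plans and cost]
An \emph{admissible plan} is a probability measure $\eeta$ on the $1$-Lipschitz curves $\gamma:[0,T]\to\R^d$ with $\gamma(T)=0$, under which $\gamma(0)$ has law $\mu$. We extend the curves by $0$ after time $T$. We write $\mu_t$ for the law of $\gamma(t)$, and $m(t,y):=\mu_t(\{y\})$ for the \emph{multiplicity}. For $p\ge0$ and $\nu\in\prob(\R^d)$, let $H_p(\nu):=\int\psi_p(\nu(\{y\}))\d\nu(y)$. The problem is to
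\begin{equation}\tag{P}\label{P}
\text{minimize }\int_0^TH_p(\mu_t)\d t\text{ over all admissible plans.}
\end{equation}
\end{definition}

This is the problem of \cite{BCM} with $F\equiv\overline{B(0,1)}$, $L\equiv1$, $\phi\equiv1$ and $G$ the indicator of $\{\delta_0\}$. It has a minimizer by \cite[Theorem 3.6]{BCM}. Sums over $y$ will run over atoms, which we also call \emph{clusters}. For $p>0$ we have
\[
pH_p(\nu)=1-\sum_y\nu(\{y\})^{1+p}.
\]
The functional $H_0$ is the Shannon entropy, and it is infinite unless $\nu$ is purely atomic.

\begin{definition}[Effective number of clusters]
For purely atomic $\nu$, set
\[
N_r(\nu):=\Big(\sum_y\nu(\{y\})^r\Big)^{\frac1{1-r}}\quad(0\le r<1),\qquad N_1(\nu):=e^{H_0(\nu)}.
\]
For any other $\nu$, set $N_r(\nu):=+\infty$.
\end{definition}

Thus $N_0$ counts the clusters, and $\log N_r$ is the R\'enyi entropy of order $r$. By Jensen's inequality, $N_r$ is non-increasing in $r$. All these numbers coincide when the clusters have equal masses.

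The usual dyadic construction (cf.\ \cite{X}) shows what the dynamics allows.

\begin{example}\label{ex:dyadic}
Let $K$ be a half-open cube of diameter $\ell$, and let $x\in K$. For $t=2^{-n}\ell$, $n\ge0$, let $f_t(x)$ be the center of the dyadic subcube of generation $n$ that contains $x$. Interpolate affinely between these times, and set $f_0(x)=x$. Then $t\mapsto f_t(x)$ is $1$-Lipschitz, $f_\ell(x)$ is the center of $K$, and
\begin{equation}\label{eq:dyadic}
\#f_t(K)\le(2\ell/t)^d\qquad(0<t\le\ell).
\end{equation}
Apply this on a grid of cubes of diameter $(T-R)/2$, and then send the centers straight to the origin. We obtain an admissible plan with $N_0(\mu_t)\le Ct^{-d}$ on $(0,T]$. In particular, \eqref{P} has finite value.

On the other hand, a cluster at $(t,y)$ can only draw mass from $\overline{B(y,t)}$. Hence every admissible plan satisfies, for small $t$,
\begin{equation}\label{eq:kinematic}
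m(t,y)\le C_d\Lambda t^d,\qquad H_p(\mu_t)\ge\psi_p(C_d\Lambda t^d).
\end{equation}
So $t^{-d}$ is the order of the smallest feasible number of clusters.
\end{example}

We shall use the following version of the classical no-loop property (cf.\ \cite{BeCM}).

\begin{lemma}\label{lem:sticky}
Let $\eeta$ be a minimizer and let $m(s,y)>0$. Then, up to a null set, all curves with $\gamma(s)=y$ coincide after time $s$.
\end{lemma}
\begin{proof}
Let $w=m(s,y)$, and let $\nu$ be $\eeta$ conditioned on $\{\gamma(s)=y\}$, with time marginals $\nu_t$. Draw a curve $\xi$ with law $\nu$, and let all curves through $(s,y)$ follow $\xi$ after time $s$. The new marginals are
\[
\mu_t^\xi=\mu_t-w\nu_t+w\delta_{\xi(t)}\qquad(t\ge s).
\]
For each atom $z$ of $\mu_t$, the mean of $\mu_t^\xi(\{z\})$ is $m(t,z)$. If $\xi(t)$ is not an atom of $\mu_t$, a new atom of mass $w$ appears. By strict convexity of $m^{1+p}$, or of $m\log m$ when $p=0$, we get
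\[
\int H_p(\mu_t^\xi)\d\nu(\xi)\le H_p(\mu_t).
\]
When the right-hand side is finite, equality requires $\nu_t$ to be a Dirac mass. By minimality this is the case for a.e.\ $t\ge s$, and the claim follows from the continuity of the curves.
\end{proof}

Consequently, for $s\le t$ we have $m(s,\gamma(s))\le m(t,\gamma(t))$ for a.e.\ $\gamma$. If $\mu_s$ is purely atomic, then $\mu_t$ arises from it by moving and merging atoms. Hence $t\mapsto N_r(\mu_t)$ is non-increasing. In particular, when $p=0$ the entropy is finite at every $t>0$.

\section{Persistence of isolated agents}\label{sec:alone}
From now on $\eeta$ is a minimizer. We measure how much time an agent could save by travelling straight.

\begin{definition}[Slack]
The \emph{slack} of a curve is $\sigma_\gamma(t):=t-|\gamma(t)-\gamma(0)|$. For $\delta>0$, let $A_\delta(t,y):=\{\gamma:\gamma(t)=y,\ \sigma_\gamma(t)<\delta\}$ and
\[
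k_\delta(t,y):=\eeta(A_\delta(t,y)),\qquad j_\delta(t,y):=\int_{A_\delta(t,y)}\dot\sigma_\gamma(t)\d\eeta(\gamma).
\]
\end{definition}

The slack is Lipschitz and non-decreasing, and $0\le\sigma_\gamma(t)\le t$. Therefore
\begin{equation}\label{eq:budget}
\int_s^\infty\sum_yj_\delta(t,y)\d t\le\delta\,\eeta(\{\sigma_\gamma(s)<\delta\}).
\end{equation}

\begin{lemma}\label{lem:cap}
For a.e.\ $t>0$, every atom $y$ of $\mu_t$ and all $a,\delta>0$,
\[
k_\delta(t,y)\le C_d\Lambda\,\delta\,t^{d-1}a^{\frac{d-1}2}+\frac{j_\delta(t,y)}a.
\]
\end{lemma}
\begin{proof}
Write $\omega(x)=(y-x)/|y-x|$. Polar coordinates give, for every $v\in\R^d$ and $\rho>0$,
\begin{equation}\label{eq:polar}
\mu\big(\{x:\ t-\delta<|y-x|\le t,\ |\omega(x)-v|\le\rho\}\big)\le C_d\Lambda\,\delta\,(t\rho)^{d-1}.
\end{equation}
For a.e.\ $t$, almost every curve is differentiable at $t$. By Lemma \ref{lem:sticky}, almost all curves through $(t,y)$ then have the same velocity $v$, with $|v|\le1$. Almost all of them start at a point $x\ne y$, so that
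\[
\dot\sigma_\gamma(t)=1-\omega(x)\cdot v\ge\tfrac12|\omega(x)-v|^2.
\]
We bound the mass of the curves in $A_\delta(t,y)$ with $\dot\sigma_\gamma(t)\le a$ by \eqref{eq:polar}. The others have mass at most $j_\delta(t,y)/a$.
\end{proof}

\begin{lemma}\label{lem:advance}
If $p>0$ and $0<\delta<T$, then
\[
\int_0^\delta H_p(\mu_t)\d t\le\frac{1+p}p\int_\delta^{T+\delta}\sum_ym(t,y)^p\,k_\delta(t,y)\d t.
\]
\end{lemma}
\begin{proof}
Let $\theta\in[\delta,T+\delta]$ be the first time at which $\sigma_\gamma=\delta$. Replace $\gamma$ by the curve that goes straight from $\gamma(0)$ to $\gamma(\theta)$ during $[0,\theta-\delta]$ and equals $\gamma(\cdot+\delta)$ afterwards. This gives an admissible plan, with marginals $\hat\mu_t$.

For $t\ge\delta$ we have $\hat\mu_{t-\delta}(\{y\})\ge m(t,y)-k_\delta(t,y)$. Since $m^{1+p}-(m-k)^{1+p}\le(1+p)m^pk$, it follows that
\[
H_p(\hat\mu_{t-\delta})\le H_p(\mu_t)+\frac{1+p}p\sum_ym(t,y)^pk_\delta(t,y).
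\]
We integrate over $[\delta,T+\delta]$, and use minimality and $H_p(\delta_0)=0$.
\end{proof}

\begin{theorem}[Isolated agents]\label{thm:alone}
Let $d\ge2$ and $p\ge2/(d+1)$. Let $\mu$ be supported in $\overline{B(0,T)}$, with density at most $\Lambda$. There is $\kappa=\kappa(d,p)>0$ such that $t_*:=\kappa\Lambda^{-1/d}\le T$ and, for every minimizer of \eqref{P}, a mass at least
\[
(t_*/T)^{\frac{2d}{d-1}}
\]
of agents moves along straight lines at unit speed during $[0,t_*]$. For every $t\le t_*$, the non-atomic part of $\mu_t$ has at least this mass.
\end{theorem}
\begin{proof}
For $\lambda>0$, apply Lemma \ref{lem:cap} with $a=m^{p_*}/\lambda$. Since $p_*(d+1)/2=1$,
\[
m^pk_\delta\le m^{p_*}k_\delta\le C_d\Lambda\,\delta\,t^{d-1}\lambda^{-\frac{d-1}2}m+\lambda j_\delta.
\]
We sum over $y$, integrate over an interval $[s,s']$, use \eqref{eq:budget} and optimize in $\lambda$. This gives
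\[
\frac1\delta\int_s^{s'}\sum_ym^pk_\delta\d t\le C_d\big(\Lambda(s')^d\big)^{p_*}\,\eeta(\{\sigma_\gamma(s)<\delta\})^{1-p_*}.
\]
For $t_*\in(0,T]$, insert this estimate on $[0,t_*]$ and on $[t_*,T+\delta]$ into Lemma \ref{lem:advance}, and let $\delta\to0$. By \eqref{eq:kinematic}, $H_p(\mu_t)\to1/p$ as $t\to0$. With $D:=\eeta(\{\sigma_\gamma(t_*)=0\})$, we obtain
\[
1\le C_1(\Lambda t_*^d)^{p_*}+C_1(\Lambda T^d)^{p_*}D^{1-p_*},\qquad C_1=C_1(d,p).
\]
Choose $t_*$ so that the first term equals $1/2$. Since $\Lambda|B(0,T)|\ge1$, enlarging $C_1$ beforehand ensures that $t_*\le T$. Then $D^{1-p_*}\ge(t_*/T)^{dp_*}$, which is the stated bound.

A curve with $\sigma_\gamma(t_*)=0$ is a unit speed segment on $[0,t_*]$. If it meets an atom $y$ of $\mu_t$ at a given time $t\le t_*$, it starts on $\partial B(y,t)$. These countably many spheres are $\mu$-negligible, which proves the last assertion.
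\end{proof}

Isolated agents are in fact found in every part of the crowd.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:alone}, let $U$ be an open set with $\mu(U)>0$. Then, for some $t>0$,
\[
\eeta(\{\gamma:\gamma(0)\in U,\ m(t,\gamma(t))=0\})>0.
\]
\end{corollary}
\begin{proof}
Choose $s\in(0,T]$ such that $\mu(\{x:\overline{B(x,2s)}\subset U\})>0$. If the claim fails for $t=s$, there is an atom $y$ of $\mu_s$ such that all curves of $E=\{\gamma(s)=y\}$ start in $U$.

By Lemma \ref{lem:sticky}, each earlier cluster lies, up to a null set, either inside or outside $E$. The function $m^{1+p}$ is homogeneous and superadditive. Hence $\eeta$, conditioned on $E$ and restricted to $[0,s]$, is a minimizer for its own initial measure, with target $y$ and horizon $s$. That measure has density at most $\Lambda/\eeta(E)$. By Theorem \ref{thm:alone}, a positive mass of curves in $E$ has zero slack at some time $t>0$. As above, almost all of them avoid the atoms of $\mu_t$.
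\end{proof}

\section{Lower bound for the number of clusters}\label{sec:lower}
Let now $0\le p<p_*$ and $T>R$. The relevant mass scale is the volume of a cap of depth $\delta$ in a ball of radius $t$, which for $\delta\le t$ is of order
\[
V_\delta(t):=\delta^{\frac{d+1}2}t^{\frac{d-1}2}.
\]

\begin{lemma}\label{lem:group}
Let $y$ be an atom of $\mu_t$, and let $E=\{\gamma:\gamma(t)=y,\ \sigma_\gamma(2t)<\delta\}$. After a null set is removed from $E$, the following hold:
\begin{enumerate}
\item[(i)] $\eeta(E)\le CV_\delta(t)$;
\item[(ii)] the curves of $E$ start in a ball of radius $2\sqrt{\delta t}$;
\item[(iii)] $\sigma_{\gamma'}(s)\le4\sigma_\gamma(s)+34\delta$ for all $\gamma,\gamma'\in E$ and all $s\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:sticky}, we may assume that $v_h:=(\gamma(t+h)-y)/h$, $h>0$, does not depend on $\gamma\in E$. Set $u:=(y-\gamma(0))/t$ and $\tilde\sigma_\gamma(s):=s-|\gamma(s)-\gamma(0)|^2/s$. Then $\sigma_\gamma\le\tilde\sigma_\gamma\le2\sigma_\gamma$. Expanding the square gives
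\begin{equation}\label{eq:identity}
\tilde\sigma_\gamma(t+h)=t(1-|u|^2)+h(1-|v_h|^2)+\frac{th}{t+h}|u-v_h|^2,
\end{equation}
where all three terms are non-negative.

Taking $h=t$, we get $t(1-|u|^2)<2\delta$ and $|u-v_t|<2\sqrt{\delta/t}$. This proves (ii). Moreover $1-|u|\le\min\{1,\delta/t\}$, so $|u/|u|-v_t|\le3\sqrt{\delta/t}$ when $u\neq0$. Thus (i) follows from \eqref{eq:polar}.

If $u'$ corresponds to $\gamma'\in E$, then $t|u-u'|^2\le16\delta$. Hence \eqref{eq:identity} gives
\[
\tilde\sigma_{\gamma'}(t+h)\le2\delta+2\tilde\sigma_\gamma(t+h)+32\delta.
\]
This proves (iii) for $s>t$. For $s\le t$ we simply have $\sigma_{\gamma'}(s)<\delta$.
\end{proof}

Set $r:=1+p-p_*$. Since $d\ge2$, we have $r-p/p_*=(1-p_*)(1-p/p_*)>0$. We can therefore fix exponents $\alpha,\alpha'$, depending only on $d$ and $p$, with
\[
p/p_*<\alpha<r<\alpha'<1.
\]
Define
\[
\chi(z):=\min\{z^\alpha,z^{\alpha'}\},\qquad X_\delta(t):=V_\delta(t)^{1+p}\sum_y\chi\Big(\frac{m(t,y)}{V_\delta(t)}\Big).
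\]
The function $\chi$ is increasing, concave and subadditive, and $\chi(z)\ge\min\{z,1\}$.

\begin{lemma}\label{lem:late}
Assume that $\mu_t$ is purely atomic for all $t>0$, and that $0<76\delta\le T-R$. Then
\[
I_\delta:=\int_\delta^TV_\delta^p\sum_y\max\Big\{1,\frac m{V_\delta}\Big\}^{\alpha p_*}k_{76\delta}\d t\le C\int_{\delta/2}^TX_\delta\d t.
\]
\end{lemma}
\begin{proof}
Let $P(t):=\eeta(\{\sigma_\gamma(t)<76\delta\})$. The atoms with $m\le V_\delta$ contribute at most $V_\delta^pP$ to the integrand. For the other atoms, Lemma \ref{lem:cap} with $a=(\delta/t)(m/V_\delta)^{\alpha p_*}$ gives
\[
(m/V_\delta)^{\alpha p_*}k_{76\delta}\le CV_\delta\,(m/V_\delta)^\alpha+\frac t\delta\,j_{76\delta}.
\]
The first term contributes at most $CX_\delta$.

For the second term, fix a curve and let $\theta\in[76\delta,T]$ be the first time at which its slack equals $76\delta$. Since $tV_\delta(t)^p$ is increasing,
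\[
\int_\delta^\theta V_\delta(t)^p\,\frac t\delta\,\dot\sigma_\gamma(t)\d t\le76\,\theta V_\delta(\theta)^p\le C\int_\delta^\theta V_\delta(t)^p\d t.
\]
Integrating with respect to $\eeta$, we find $I_\delta\le C\int_\delta^T(X_\delta+V_\delta^pP)\d t$.

Finally, Lemma \ref{lem:group}(i) yields $P(2t)\le\sum_y\min\{m(t,y),CV_\delta(t)\}$. Therefore $V_\delta(2t)^pP(2t)\le CX_\delta(t)$, and the claim follows.
\end{proof}

For the logarithmic weight an isolated agent has infinite cost, so Lemma \ref{lem:advance} is not available. In the next proof the agents catch up in groups instead.

\begin{proposition}\label{prop:advance}
Under the assumptions of Lemma \ref{lem:late},
\[
\int_0^\delta H_p(\mu_t)\d t\le C\int_{\delta/4}^TX_\delta(t)\d t.
\]
\end{proposition}
\begin{proof}
For $p>0$ this follows from Lemmas \ref{lem:advance} and \ref{lem:late}, because $p<\alpha p_*$ and $k_\delta=0$ after time $T$. Let $p=0$.

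\emph{Step 1: the groups.} Set $t_n=2^{n-1}\delta$ for $n\ge0$. Every curve has $\sigma_\gamma(2t_0)\le\delta$, and almost every curve has $\sigma_\gamma(T)\ge2\delta$. So, up to a null set, the curves are partitioned into the countably many groups
\[
E=\{\gamma:\ \gamma(t_n)=y,\ \sigma_\gamma(2t_n)<2\delta\le\sigma_\gamma(4t_n)\},
\]
where $y$ is an atom of $\mu_{t_n}$ and $2t_n<T$. We keep only the groups of positive mass $g_E$. We remove null sets so that the curves of each group coincide after $t_n$ and satisfy Lemma \ref{lem:group} with $2\delta$ in place of $\delta$. In particular,
\begin{equation}\label{eq:mass}
g_E\le\min\{m(t_n,y),\,CV_\delta(t_n)\}.
\end{equation}

Let $\theta_E$ be the first time at which all curves of $E$ have slack at least $2\delta$, and let $z_E$ be their common position at that time. Then
\[
\max\{2\delta,2t_n\}\le\theta_E\le\min\{4t_n,T\}.
\]
The starting points of $E$ lie within distance $\theta_E-2\delta$ of $z_E$, and in a ball of radius $2\sqrt{\delta\theta_E}$. At each time before $\theta_E$, some curve of $E$ has slack less than $2\delta$. By Lemma \ref{lem:group}(iii),
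\begin{equation}\label{eq:still}
\sigma_\gamma(t)<76\delta\qquad\text{for all }\gamma\in E,\ t<\theta_E.
\end{equation}

\emph{Step 2: moving a group.} Put $\tau=\theta_E-\delta\ge\theta_E/2$ and $\beta=\frac12\sqrt{\delta/\theta_E}\le\frac12$. Cover the starting points of $E$ by at most $C_d$ disjoint half-open cubes of diameter $\beta\tau$.

For one such cube, take orthonormal coordinates with origin $z_E$ and with first axis through the center of the cube. Let $f$ be the flow of Example \ref{ex:dyadic} on this cube. The agent starting at $x$ follows $f_{\beta t}(x)$, $0\le t\le\tau$, with its first coordinate truncated to the interval $[-b(t),b(t)]$, where
\[
b(t)=(1-\beta^2)(\tau-t).
\]
This curve starts at $x$, since $b(0)\ge\theta_E-2\delta$, and it ends at $z_E$. Its squared speed is at most $(1-\beta^2)^2+\beta^2\le1$. By \eqref{eq:dyadic}, at time $t$ the group occupies $q_E(t)\le C_d(\tau/t)^d$ points. Hence
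\begin{equation}\label{eq:labels}
\int_0^\tau\log q_E(t)\d t\le Ct_n.
\end{equation}
After time $\tau$ the agent follows $\gamma(\cdot+\delta)$. Doing this for all groups, we obtain an admissible plan with marginals $\hat\mu_t$.

\emph{Step 3: the cost.} For $t>\delta$, let $k(t,y)$ be the mass of the curves through $(t,y)$ whose group has $\theta_E>t$. By \eqref{eq:still}, $k\le k_{76\delta}$. The function $h(m)=-m\log m$ is subadditive, and by concavity $h(m-k)\le h(m)+k(1+\log m)$. Since $H_0(\mu_t)<\infty$, we get
\begin{align*}
H_0(\hat\mu_{t-\delta})&\le\sum_yh(m-k)+\sum_{E:\,\theta_E>t}g_E\log\frac{q_E(t-\delta)}{g_E}\\
&\le H_0(\mu_t)+\sum_{E:\,\theta_E>t}\int_E\Big(1+\log\frac{m(t,\gamma(t))}{g_E}+\log q_E(t-\delta)\Big)\d\eeta.
\end{align*}
For $t<\theta_E\le4t_n$ we have
\[
\log\frac m{g_E}\le\log_+\frac m{V_\delta(t)}+\log_+\frac{V_\delta(t_n)}{g_E}+C.
\]
Integrate over $[\delta,T+\delta]$. Minimality, \eqref{eq:labels} and the inequality $\log_+z\le Cz^{\alpha p_*}$ give
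\[
\int_0^\delta H_0(\mu_t)\d t\le CI_\delta+C\sum_Et_n\,g_E\Big(1+\log_+\frac{V_\delta(t_n)}{g_E}\Big).
\]
For bounded $z>0$ we have $z(1+\log_+(1/z))\le C\chi(z)$, because $\alpha'<1$. By \eqref{eq:mass}, the last sum is therefore at most $C\sum_{n:\,2t_n<T}t_nX_\delta(t_n)$.

Since clusters only merge and $\chi$ is subadditive, $X_\delta(t_n)\le CX_\delta(t)$ for $t\in[t_n/2,t_n]$. So the sum is at most $C\int_{\delta/4}^TX_\delta\d t$. Lemma \ref{lem:late} bounds $I_\delta$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$, $0\le p<p_*$ and $r=1+p-p_*$. Let $\mu$ be supported in $\overline{B(0,R)}$, with density at most $\Lambda$, and let $T>R$. Every minimizer of \eqref{P} satisfies, for all small $\eps>0$,
\begin{equation}\label{eq:average}
\int_\eps^Tt^{dp_*}N_r(\mu_t)^{1-r}\,\frac{\mathrm dt}t\ge
\begin{cases}c\,|\log\eps|^2,&p=0,\\ c\,|\log\eps|,&p>0.\end{cases}
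\end{equation}
In particular, with $n_p$ as in \eqref{eq:scale},
\[
\limsup_{t\to0^+}\frac{N_0(\mu_t)}{n_p(t)}\ge\limsup_{t\to0^+}\frac{N_r(\mu_t)}{n_p(t)}\ge c.
\]
\end{theorem}
\begin{proof}
We may assume that $\mu_t$ is purely atomic for all $t>0$, since otherwise $N_r(\mu_t)=+\infty$ near $t=0$.

We have $\delta=V_\delta(t)^{p_*}t^{1-dp_*}$. For fixed $t$ and $m$, the substitution $z=m/V_\delta(t)$ gives
\[
\int_0^\infty V_\delta(t)^{1+p}\,\chi\Big(\frac m{V_\delta(t)}\Big)\frac{\mathrm d\delta}{\delta^2}=p_*\,t^{dp_*-1}m^r\int_0^\infty\frac{\chi(z)}{z^{1+r}}\d z.
\]
The last integral is finite because $\alpha<r<\alpha'$. Summing over the atoms, we obtain
\[
\int_0^\infty X_\delta(t)\,\frac{\mathrm d\delta}{\delta^2}\le C\,t^{dp_*-1}N_r(\mu_t)^{1-r}.
\]
By \eqref{eq:kinematic} and Proposition \ref{prop:advance}, there is $\bar\delta>0$ such that
\[
\delta\,\psi_p(C_d\Lambda\delta^d)\le C\int_{\delta/4}^TX_\delta(t)\d t\qquad(0<\delta\le\bar\delta).
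\]
Dividing by $\delta^2$ and integrating over $[4\eps,\bar\delta]$ proves \eqref{eq:average}.

Finally, $t^{dp_*}n_p(t)^{1-r}$ equals $|\log t|$ if $p=0$, and equals $1$ if $p>0$. Suppose that $N_r(\mu_t)\le c'n_p(t)$ near $0$. By monotonicity, the remaining times contribute a finite amount to \eqref{eq:average}. Letting $\eps\to0$ then bounds $c'$ from below.
\end{proof}

\section{Upper bound for the entropy}\label{sec:upper}
It remains to show that, below the threshold, minimizers do aggregate at the scale $n_p$. The construction joins successive grids by sparse couplings, an idea taken from the proof of \cite[Theorem 1.3]{DGR}. The grids are anisotropic because a transversal detour costs only quadratically in length, as for the Steiner spanners of \cite{LS}.

\begin{lemma}\label{lem:regroup}
Let $0<s\le T$ and $0<\eps\le1$. Let $\nu$ be a finite measure on $1$-Lipschitz curves $[0,s]\to\overline{B(0,T)}$. There is a measure on $(1+C_d\eps^2)$-Lipschitz curves with the same marginals as $\nu$ at times $0$ and $s$, whose marginal at each $t\in(0,s)$ is concentrated on at most
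\[
C\min\{t,s-t\}^{-d}\eps^{-(d+1)}
\]
points.
\end{lemma}
\begin{proof}
For $n\in\mathbb Z$ put $h_n=2^{-|n|-1}s$. Set $s_n=h_n$ if $n\le0$, and $s_n=s-h_n$ if $n\ge0$. Replace each curve by its chord, with constant velocity $v$, and let $i$ be the first index maximizing $|v_i|$.

Move the position at time $s_n$ by a vector orthogonal to $v$, of length at most $C_dh_n\eps$, so that all coordinates other than the $i$-th belong to $h_n\eps\mathbb Z$. Then round the $i$-th coordinate to $h_n\eps^2\mathbb Z$. The law $\nu_n$ of the resulting point is concentrated on at most $Ch_n^{-d}\eps^{-(d+1)}$ points. By orthogonality, consecutive points are at distance at most $(1+C_d\eps^2)(s_{n+1}-s_n)$.

The couplings of $\nu_n$ and $\nu_{n+1}$ that respect this distance bound thus form a non-empty polytope. Choose an extreme point of it. Its support, seen as a bipartite graph, has no cycle: otherwise mass could be added and removed alternately along the cycle, with either sign. So it charges at most $\#\operatorname{supp}\nu_n+\#\operatorname{supp}\nu_{n+1}$ pairs.

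Glue these couplings into a Markov chain indexed by $\mathbb Z$, and interpolate affinely. The resulting curves are Lipschitz, so they extend to $[0,s]$. Their marginals at $0$ and $s$ are the limits of $\nu_n$ as $n\to\mp\infty$, which are those of $\nu$.
\end{proof}

The excess speed can be paid for with the spare time $T-R$.

\begin{lemma}\label{lem:delay}
There is $\bar s>0$ with the following property. Let $0<s\le\bar s$ and $0<\eps\le1$. Let $\mu'_t$ be the marginals of a measure on $(1+C_d\eps^2)$-Lipschitz curves, with $\mu'_0=\mu$ and $\mu'_s=\mu_s$. Then
\[
\int_0^sH_p(\mu_t)\d t\le(1+C\eps^2)\int_0^sH_p(\mu'_t)\d t+C\eps^2s\,H_p(\mu_s).
\]
\end{lemma}
\begin{proof}
Slow the given curves down by the factor $1+C_d\eps^2$. They reach $\mu_s$ at time $s+\delta$, where $\delta=C_d\eps^2s$. Put $\rho=\delta/(T-R-2s)$. If $\bar s$ is small, then $0<\rho<1$ and $\rho\le C\eps^2s$.

The measure $\mu_s$ is supported in $\overline{B(0,R+s)}$. So we can contract it homothetically by the factor $1-\rho$ in time $\rho(R+s)$, at cost $\rho(R+s)H_p(\mu_s)$. Then we follow $\eeta|_{[s,T]}$, rescaled by $1-\rho$ in space and time. The total duration is
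\[
s+\delta+\rho(R+s)+(1-\rho)(T-s)=T.
\]
The resulting plan is admissible, and comparing it with $\eeta$ gives the claim.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d\ge2$ and $0\le p<p_*$. Let $\mu$ be supported in $\overline{B(0,R)}$, with density at most $\Lambda$, and let $T>R$. For every minimizer of \eqref{P}, the measure $\mu_s$ is purely atomic for all $s>0$, and
\[
N_1(\mu_s)\le C\,n_p(s)\qquad\text{for all small }s>0.
\]
\end{theorem}
\begin{proof}
Let $p=0$. Apply Lemma \ref{lem:regroup} to $\eeta|_{[0,s]}$, and then Lemma \ref{lem:delay}. Since the entropy is non-increasing in time,
\[
H_0(\mu_s)\le(1+C\eps^2)\big(\log(s^{-d}\eps^{-(d+1)})+C\big)+C\eps^2H_0(\mu_s).
\]
As $H_0(\mu_s)$ is finite, the choice $\eps^2=1/|\log s|$ gives $H_0(\mu_s)\le\log n_0(s)+C$ for small $s$.

Let $0<p<p_*$ and $s\le\min\{1,\bar s\}$. For $M>0$, put
\[
E=\{\gamma:m(s,\gamma(s))\le M\},\qquad w=w(M)=\eeta(E).
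\]
On $[0,s]$, replace the curves of $E$ by those given by Lemma \ref{lem:regroup}. By Lemma \ref{lem:sticky}, removing $E$ lowers $\sum_ym(t,y)^{1+p}$ by at most $(1+p)M^pw$ at each $t\le s$. Inserting the new curves never lowers this sum. For $t\in[s/4,3s/4]$ it raises the sum by at least $c\,w^{1+p}(s^d\eps^{d+1})^p$, by superadditivity and Jensen's inequality. Since $H_p\le1/p$, Lemma \ref{lem:delay} gives
\[
w\,(ws^d\eps^{d+1})^p\le C_2(M^pw+\eps^2)\qquad(0<\eps\le1).
\]
Let $K=(2C_2)^{1/p}$. If $ws^d\ge KM$, choose $\eps$ so that $ws^d\eps^{d+1}=KM$. Then
\[
M^pw\le\eps^2=\Big(\frac{KM}{ws^d}\Big)^{p_*},\qquad\text{that is,}\qquad w^{1+p_*}\le C\big(Mn_p(s)\big)^{p_*-p}.
\]
Otherwise $w\le KMs^{-d}\le KMn_p(s)$. As $w\le1$, in both cases
\[
w(M)\le C\big(Mn_p(s)\big)^{\frac{p_*-p}{1+p_*}}.
\]
Letting $M\to0$ shows that $\mu_s$ is purely atomic, and by Lemma \ref{lem:sticky} so are all later marginals. Finally,
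\[
H_0(\mu_s)-\log n_p(s)\le\int_0^\infty w\big(e^{-u}/n_p(s)\big)\d u\le C.\qedhere
\]
\end{proof}

Theorems \ref{thm:alone} and \ref{thm:upper} together identify the threshold.

\begin{corollary}
Let $d\ge2$ and $p\ge0$. Let $\mu$ have bounded density and support in $\overline{B(0,R)}$, let $T>R$, and let $\eeta$ be any minimizer of \eqref{P}. Then $\mu_t$ is purely atomic for every $t>0$ if and only if $p<2/(d+1)$.
\end{corollary}

\end{document}
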